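# A Short Proof of the Regret Bound for Bounded ε-First

Claude

*Autonomous unpublished manuscript*

**Abstract**

An employer who hires unknown experts must learn their quality while respecting both a total budget and a limit on the work of each expert. Tran-Thanh, Stein, Rogers and Jennings modelled this problem as a bounded multi-armed bandit, and showed that their bounded ε-first algorithm has regret $O(B^{2/3})$ for a budget $B$. We give a short, self-contained proof of their theorem. It caps the reward per unit cost of every arm at that of the best arm which the algorithm does not exhaust. Capping cannot decrease the regret, and what remains is a count of the money spent. No knapsack problem has to be solved or rounded in the analysis, and the only outside result used is Hoeffding's inequality. The bound obtained is also stronger than the original: one additive term disappears, and the estimation term is smaller by a factor equal to the number of arms.

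*Keywords:* multi-armed bandits, budget limitation, regret analysis, crowdsourcing

## 1. Introduction

In expert crowdsourcing, workers differ in price, in quality and in the amount of work they will accept, and quality is revealed only by paying for tasks. The *bounded multi-armed bandit* (MAB) of Tran-Thanh *et al.* [11] represents each worker by an arm with a known cost, a known pull limit and an unknown mean reward. Their *bounded ε-first* algorithm uses a fraction ε of the budget to sample the arms evenly. It spends the rest greedily, in order of estimated *density* (i.e., reward per unit cost).

The main theorem of [11] bounds the regret of this algorithm. The difficulty comes from the pull limits. Without them, every pull can be compared with the single densest arm. With them, the optimum is spread over many arms, and exploration consumes part of their limits as well as part of the budget. The original proof therefore passes through a chain of integer and fractional knapsack optima.

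We show that a comparison with a single arm is still enough, provided the arm is chosen after the run. The right choice is the densest arm that the algorithm has not pulled to its limit. Denser arms cause no loss, because no policy pulls them more often than the algorithm did. Moreover, the chosen arm was available throughout, so it controls both the money left over and the errors of the greedy order. In more detail, our contributions are as follows:

- We prove the main theorem of [11], for the same algorithm and under the same hypotheses, from one deterministic lemma and Hoeffding's inequality.
- We sharpen its bound, and we cover the case in which arms reach their limits during exploration.

Section 2 discusses earlier work. Sections 3 and 4 recall the model and the algorithm. Section 5 contains the proof, and Section 6 concludes.

## 2. Related Work

We first review results on the problem itself (Section 2.1), and then the techniques on which we draw (Section 2.2).

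### 2.1. Budget-Limited Bandits

The ε-first approach to MABs with costs and a budget was introduced in [9]. Pull limits were added in [10] and in its journal version [11]. We know of no proof of the regret bound for bounded ε-first outside these two papers, and we compare our argument with that of [11] in Section 5.2. Badanidiyuru *et al.* [1] obtain near-optimal regret in the more general model of bandits with knapsacks. However, their guarantees concern other, adaptive algorithms, and so do not imply the theorem considered here.

### 2.2. Proof Techniques

Our outline is the textbook analysis of explore-first [8, Section 1.2]: bound the regret in terms of the estimation error, and then bound the error. Nie *et al.* [6] make this into a general framework, in which the robustness of the offline algorithm to such errors must be established separately.

Comparing densities with a threshold goes back to Dantzig's treatment of the fractional knapsack [2], and our capping step is a form of the weak duality that underlies it. Luedtke *et al.* [5] decompose the regret of a budgeted bandit around such a threshold, which in their case is determined by the problem instance. The closest precedent for our threshold is due to Slivkins [7], who analyses a confidence-bound algorithm with per-arm budgets by considering the best arm that the algorithm has not exhausted. What we add is the observation that capping at this arm handles the exploration, exploitation and rounding losses of bounded ε-first all at once.

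## 3. Model Description

There are $N$ arms and a budget $B$. Arm $i$ costs $c_i$ per pull and may be pulled at most $L_i$ times, where $L_i$ is a positive integer or $\infty$. Rewards are independent, and those of arm $i$ have a fixed distribution with unknown mean $\mu_i$. Following the normalisation of [11], rewards lie in $[0,1]$ and $c_i\ge 1$. A policy may never exceed the budget or a pull limit. We write

$$
\rho_i=\frac{\mu_i}{c_i},\qquad d_{\max}=\max_{i,j}|\rho_i-\rho_j|,\qquad C=\sum_{i=1}^N c_i .
$$

Let $y_i$ be the expected number of pulls of arm $i$ by an optimal policy that knows the means. The expected reward of that policy is $\sum_i\mu_i y_i$. All we need to know about it is that it is feasible:

$$
0\le y_i\le L_i,\qquad \sum_i c_i y_i\le B. \tag{1}
$$

If the algorithm pulls arm $i$ a total of $z_i$ times, its *regret* is

$$
R=\sum_i\mu_i\,(y_i-z_i). \tag{2}
$$

This is a random variable, since $z_i$ depends on the observed rewards. It is the quantity that the proof in [11] bounds with high probability. We also bound its expectation.

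## 4. The Bounded ε-First Algorithm

Fix $0<\varepsilon<1$ with $\varepsilon B\ge C$. The algorithm of [11] has two phases, with separate allowances $\varepsilon B$ and $(1-\varepsilon)B$. In both phases, an arm that has reached its limit is skipped.

### 4.1. Uniform Exploration

The algorithm plays $\lfloor \varepsilon B/C\rfloor$ rounds, pulling each arm once per round. It then cycles through the arms in order of cost, until no arm can be pulled with what remains of the allowance $\varepsilon B$.

Let $n_i$ be the number of pulls of arm $i$ in this phase, and let $I=\{i:n_i<L_i\}$ be the set of arms still available afterwards. Neither depends on the rewards. Since $\lfloor t\rfloor\ge t/2$ for $t\ge1$, we have

$$
n_i\ge\frac{\varepsilon B}{2C}\qquad\text{for all } i\in I. \tag{3}
$$

### 4.2. Bounded Greedy Exploitation

Let $\hat\mu_i$ be the average reward of arm $i$ during exploration. The algorithm visits the arms of $I$ in non-increasing order of $\hat\rho_i=\hat\mu_i/c_i$, breaking ties arbitrarily. It assigns to each arm as many further pulls (possibly none) as the arm's limit and the remainder of the allowance $(1-\varepsilon)B$ permit.

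## 5. Performance Analysis

We first prove the regret bounds (Section 5.1), and then compare the argument with the original one (Section 5.2).

### 5.1. Regret Bounds of ε-First

**Theorem 1.** *Let $0<\varepsilon,\beta<1$ and $\varepsilon B\ge C$, and put $\ell=-\ln\frac{1-\beta^{1/N}}{2}$. With probability at least $\beta$, the regret of bounded ε-first satisfies*

$$
R\le 2+\varepsilon B d_{\max}+2\sqrt{\frac{B\ell C}{\varepsilon}} . \tag{4}
$$

Under the same hypotheses, Theorem 1 of [11] gives the bound

$$
2+c_{\min}\max_i\rho_i+\varepsilon B d_{\max}+2N\sqrt{\frac{B\ell C}{\varepsilon}} . \tag{5}
$$

There, $c_{\min}$ denotes $\min_i\rho_i$ in the statement and $\min_i c_i$ in the proof. It is non-negative in either case, so (4) implies (5).

The proof uses one classical inequality and one lemma.

**Theorem 2 (Hoeffding [3]).** *If $\bar X$ is the average of $n$ independent random variables with values in $[0,1]$ and mean $\mu$, then $P(|\bar X-\mu|>\delta)\le 2e^{-2n\delta^2}$ for every $\delta>0$.*

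**Lemma 3.** *Let $\Delta=\max_{i\in I}|\hat\mu_i-\mu_i|$, with $\Delta=0$ if $I$ is empty. Every run of the algorithm satisfies*

$$
R\le 2+\varepsilon B d_{\max}+2B\Delta .
$$

*Proof of Lemma 3.* If $z_i=L_i$ for all $i$, then $R\le0$ by (1). Otherwise, among the arms with $z_i<L_i$, let $k$ be one with the largest true density. Note that $k\in I$. Define the capped densities

$$
r_i=\min(\rho_i,\rho_k)\ge 0 .
$$

If $r_i<\rho_i$, then $z_i=L_i\ge y_i$ by the choice of $k$. Hence capping cannot decrease the regret, and (1) gives

$$
R=\sum_i\rho_i c_i(y_i-z_i)\le\sum_i r_i c_i(y_i-z_i)\le\rho_k B-\sum_i r_i c_i z_i . \tag{6}
$$

In the last sum, each unit of money spent on arm $i$ contributes $r_i$. We count this money phase by phase. Since arm $k$ never reaches its limit, each phase stops pulling it only when less than $c_k$ of the allowance remains.

- Exploration spends an amount $S_1$ with $\varepsilon B-c_k<S_1\le\varepsilon B$. Every arm has $r_i\ge\rho_k-d_{\max}$.
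- Exploitation, up to and including its visit to $k$, spends an amount $S_2$ with $(1-\varepsilon)B-c_k<S_2\le(1-\varepsilon)B$. Every arm visited so far has $\hat\rho_i\ge\hat\rho_k$. As costs are at least 1, this gives $\rho_i\ge\hat\rho_i-\Delta\ge\hat\rho_k-\Delta\ge\rho_k-2\Delta$, and so $r_i\ge\rho_k-2\Delta$.

Any later spending contributes a non-negative amount. Substituting into (6), we obtain

$$
\begin{aligned}
R&\le\rho_k B-(\rho_k-d_{\max})S_1-(\rho_k-2\Delta)S_2\\
&=\rho_k(B-S_1-S_2)+d_{\max}S_1+2\Delta S_2\\
&\le 2\rho_k c_k+\varepsilon B d_{\max}+2B\Delta .
\end{aligned}
$$

Finally, $\rho_k c_k=\mu_k\le1$. □

*Proof of Theorem 1.* Put $\delta=\sqrt{\ell C/(\varepsilon B)}$. By (3) and Theorem 2, each $i\in I$ satisfies $|\hat\mu_i-\mu_i|\le\delta$ with probability at least $1-2e^{-\ell}=\beta^{1/N}$. There are at most $N$ such events, and they are independent because the sample sizes are fixed. Hence $\Delta\le\delta$ with probability at least $\beta$, and Lemma 3 then gives (4). □

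This completes the proof of the main theorem. The $O(B^{2/3})$ rate follows by choosing ε.

**Theorem 4.** *Let $0<\beta<1$, $d_{\max}>0$ and $a\ge1$. Set $\varepsilon=\big(a^2\ell C/(d_{\max}^2B)\big)^{1/3}$, and suppose that $C/B\le\varepsilon<1$, as Theorem 1 requires. With probability at least $\beta$,*

$$
R\le 2+3B^{2/3}\big(a^2\ell C d_{\max}\big)^{1/3}.
$$

*Proof.* For this ε, both $\varepsilon Bd_{\max}$ and $a\sqrt{B\ell C/\varepsilon}$ equal $B^{2/3}(a^2\ell Cd_{\max})^{1/3}$. Now apply (4) and use $a\ge1$. □

Taking $a=N$ gives the value of ε used in Theorem 6 of [11], and recovers that theorem without its $c_{\min}$ term. Taking $a=1$ improves its leading term by a factor of $N^{2/3}$.

**Remark (expected regret).** The model section of [11] defines regret as the number $\mathbb E[R]$. The bound (5) holds under this reading too. Indeed, (3) gives $\operatorname{Var}(\hat\mu_i)\le 1/(4n_i)\le C/(2\varepsilon B)$ for $i\in I$, so $(\mathbb E[\Delta])^2\le\sum_{i\in I}\operatorname{Var}(\hat\mu_i)\le NC/(2\varepsilon B)$. Taking expectations in Lemma 3 yields

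$$
\mathbb E[R]\le 2+\varepsilon Bd_{\max}+\sqrt{\frac{2NBC}{\varepsilon}} .
$$

This is at most (5) for every $\beta$, because $\ell>\ln 2>1/2$.

### 5.2. Comparison with the Original Proof

Both proofs use Hoeffding's inequality in the same way, so the difference lies in the deterministic part. In [11], that part has five steps:

1. The integer optimum at budget $B$ is related to the one at budget $(1-\varepsilon)B$ (their Equation 14).
2. The latter is bounded by a fractional optimum (their Lemma 3).
3. The reward from exploration is bounded from below (their Lemma 4).
4. The greedy allocation is compared with a second fractional optimum, based on the estimates (their Lemma 5). This relies on the optimality of the greedy rule for the fractional knapsack [4].
5. The two fractional optima are compared arm by arm (their Equation 17), which introduces the factor $N$.

Lemma 3 above replaces all five. It introduces no auxiliary optimisation problem, and it uses no optimality property of either the greedy rule or the benchmark.

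Avoiding the first step has a further benefit, since that step can fail as written. It asserts that the two optima differ by at most $(\varepsilon B+c_{\min})\max_i\rho_i$. Take two arms with costs 2 and 100, means 0 and 1, and no binding limits, and let $B=300$ and $\varepsilon B=102$. The optima are 3 and 1, whereas the asserted difference is at most $1.04$. Theorem 1 shows that the conclusion of [11] is nevertheless correct.

## 6. Conclusions

We have given a short proof of a strengthened form of the regret bound for bounded ε-first. Once densities are capped at that of the best unexhausted arm, each term of the bound has a direct meaning. A unit of money loses at most $d_{\max}$ in exploration, and at most twice the estimation error in exploitation up to that arm. The money that remains in each phase is worth at most one pull of that arm, which accounts for the constant 2.

## References

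[1] Badanidiyuru, A., Kleinberg, R., and Slivkins, A. (2013). Bandits with knapsacks. In *Proceedings of FOCS 2013*. Full version: arXiv:1305.2545.

[2] Dantzig, G. B. (1957). Discrete-variable extremum problems. *Operations Research*, **5**(2), 266–288.

[3] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, **58**, 13–30.

[4] Kellerer, H., Pferschy, U., and Pisinger, D. (2004). *Knapsack Problems*. Springer.

[5] Luedtke, A., Kaufmann, E., and Chambaz, A. (2016). Asymptotically optimal algorithms for budgeted multiple play bandits. arXiv:1606.09388.

[6] Nie, G., Nadew, Y. Y., Zhu, Y., Aggarwal, V., and Quinn, C. J. (2023). A framework for adapting offline algorithms to solve combinatorial multi-armed bandit problems with bandit feedback. arXiv:2301.13326.

[7] Slivkins, A. (2013). Dynamic ad allocation: bandits with budgets. arXiv:1306.0155.

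[8] Slivkins, A. (2019). Introduction to multi-armed bandits. *Foundations and Trends in Machine Learning*, **12**. arXiv:1904.07272.

[9] Tran-Thanh, L., Chapman, A., Munoz de Cote, E., Rogers, A., and Jennings, N. R. (2010). Epsilon-first policies for budget-limited multi-armed bandits. In *Proceedings of AAAI 2010*, pages 1211–1216.

[10] Tran-Thanh, L., Stein, S., Rogers, A., and Jennings, N. R. (2012). Efficient crowdsourcing of unknown experts using multi-armed bandits. In *Proceedings of ECAI 2012*, pages 768–773.

[11] Tran-Thanh, L., Stein, S., Rogers, A., and Jennings, N. R. (2014). Efficient crowdsourcing of unknown experts using bounded multi-armed bandits. *Artificial Intelligence*, **214**, 89–111.
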